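\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,mathpazo}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Measuring Information Acquisition in Discrete Games\\ with Unknown Priors and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

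\begin{abstract}
\noindent
This paper determines what can be learned about information acquisition in discrete games when the researcher knows neither the players' priors nor their unit costs of Shannon information. As in Jeong (2025), shocks are independent across players and each player learns only about her own. Payoffs contain additive excluded regressors, which vary on an open set where every action is played. With two actions, the sharp identified set for the unit cost is an interval that starts at zero, and each cost in it is matched with exactly one prior. I derive an explicit formula for the information acquired. As the cost rises along the identified set, information strictly falls while spending on information strictly rises, which gives sharp bounds on both. With any finite number of players and actions, one additional number per player, her mean realized payoff in the units of the regressors, point identifies her cost and her entire prior. Without such data, the normal-prior entry game that Jeong applies to airlines is observationally equivalent to games with arbitrary unit costs and symmetric unimodal priors. Entry data therefore cannot rank its players by the information they acquire.
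\end{abstract}

\section{Introduction}

Firms rarely know what a market is worth before they enter it, and finding out is costly. A main reason to estimate a model of costly information acquisition is to measure how much firms learn and what they spend on learning. \citet{jeong} brings this question to discrete games by giving each player the Shannon cost of \citet{mm}. The empirical finding there is that low-cost airlines acquire less information than other airlines. That analysis treats the prior as known and sets the unit cost of information to one. Only one of these can be a choice of scale, and the researcher seldom knows either.

This paper leaves both the prior and the cost unknown. I keep Jeong's assumptions that shocks are independent across players and that each player learns only about her own shock. I assume that each payoff contains an additive excluded regressor, varying on an open set where choice probabilities are interior. Entry data then identify the payoffs and a curve $Q$, where $Q(p)$ is the expected entry payoff at which a player enters with probability $p$. The question is what $Q$ says about information.

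First, I find all costs and priors that generate a given curve. The costs form an interval starting at zero, and there is one prior for each cost. A player with unit cost $\lambda$ who enters with probability $p$ acquires the amount of information
\begin{equation}\label{eq:main}
I(p;\lambda)=\int_0^1\ln\Big[1+\kappa(u,p)\Big(1-e^{-|Q(u)-Q(p)|/\lambda}\Big)\Big]\dd u,
\qquad \kappa(u,p)=\frac{\min(u,p)-up}{|u-p|}.
\end{equation}
The prior does not appear in this formula. It shows that $I$ is strictly decreasing in $\lambda$ and that spending, $\lambda I$, is strictly increasing. Sharp bounds follow. Spending has a finite upper bound even when the unit cost has none.

Next, I show that very little extra data closes the identified set. Suppose that the researcher observes a player's mean realized payoff, gross of information costs and in the units of the regressors. This one number and the choice probabilities identify her unit cost and her whole prior. The result holds for any finite number of players and actions, with any dependence among a player's own shocks. For two actions I also give a bound on spending that survives arbitrary private heterogeneity in costs and priors.

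Finally, I return to the airline specification. The curve generated by a normal prior is also generated by every other unit cost, paired with a suitable prior that has a bounded, symmetric and unimodal density. Even if that specification is exactly right, entry data are consistent with any amount of information strictly between zero and the entropy of the entry decision.

This paper contributes to the econometrics of rational inattention. \citet{joo}, \citet{bj} and \citet{liao} use parametric restrictions. The closest work is \citet{wang}, who identifies an unknown prior and cost for a single decision maker using a shifter that drives the cost toward zero. \citet{kz} obtain nonparametric results with covariates that enter the uncertain part of the payoff. I use neither kind of variation. The inversion in Lemma~\ref{lem:br} appears in both papers, and \citet{wang} also uses analytic continuation and logistic deconvolution. \citet{ccln} recover attention costs by varying incentives when states are observed. Measuring a cost as the gap between realized payoffs and revealed surplus is familiar from the generalized Roy model \citep{ehv}. The new point here is that this gap determines the unit cost and the prior. In the literature on games, excluded regressors are used by \citet{lt}, and \citet{mr} bound payoffs under weak assumptions on information.

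The paper also draws on free probability. If $\eps$ is the payoff shock, then $e^{Q(p)/\lambda}$ turns out to be the $S$-transform \citep{voi} of the law of $e^{\eps/\lambda}$, evaluated at $-p$. Moving along the identified set amounts to taking free multiplicative convolution powers of that law. Once this is seen, parts (b)--(d) of Theorem~\ref{thm:set} correspond to results of \citet{bv} and \citet{bb}. I give direct proofs that use their subordination method. In this language, Theorem~\ref{thm:normal} implies that the lognormal law is infinitely divisible under free multiplicative convolution. The additive counterpart for the normal law is due to \citet{bbls}, whose strategy of continuing a transform until it covers a half-plane I follow. \citet{aj} give a different link between free convolution and entropy-penalized optimization. No free probability is needed to read the proofs.

Section~\ref{sec:model} presents the game and Section~\ref{sec:id} the identification results. Section~\ref{sec:app} treats the airline specification, and Section~\ref{sec:conc} closes. The Appendix contains the proofs.

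\textbf{Notation.} Let $\Lambda(t)=e^t/(1+e^t)$ and $\ell=\Lambda^{-1}$. The Shannon entropy of a distribution over actions is $h$, so $h(p)=-p\ln p-(1-p)\ln(1-p)$ with two actions. Relative entropy is $\KL$. Vectors are in bold.

\section{Model}\label{sec:model}

\subsection{Payoff Structure}

Players $i=1,2$ simultaneously choose $Y_i\in\{0,1\}$, and $j$ denotes the rival of $i$. Payoffs are
\begin{equation}\label{eq:payoff}
U_i=Y_i\,(Z_i+\pi_i+\delta_iY_j+\eps_i).
\end{equation}
The scalar $Z_i$ is observed by everyone and is excluded from the rival's payoff. Its unit coefficient fixes the scale. The base payoff $\pi_i$ and the strategic effect $\delta_i$ may be arbitrary functions of other covariates, which I condition on and suppress.

\begin{assumption}\label{as:prior}
The shocks are independent across players and independent of the covariates. Player $i$'s prior $F_i$ is the true law of her shock. It has mean zero and is not a point mass.
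\end{assumption}

No density and no moment beyond the first is required.

\subsection{Costly Information Acquisition}

Each player designs a signal about her own shock, with noise that is independent across players. She pays $\lambda_i>0$ per unit of mutual information. It is enough to consider signals that recommend an action \citep{mm,yang}, so a strategy is a rule $q(\eps)=\Pr(Y=1\mid\eps)$. Dropping the player index, and writing $v$ for the expected entry payoff, she solves
\begin{equation}\label{eq:problem}
\max_q\ \E[q(\eps)(v+\eps)]-\lambda I,\qquad I=h(\E q)-\E h(q).
\end{equation}
I call $I$ the \emph{information acquired} and $C=\lambda I$ the \emph{spending} on information.

\subsection{Strategy and Equilibrium}

For a pair $(\lambda,F)$ define
\begin{equation}\label{eq:HTQ}
H(t)=\E\Lambda(t+\eps/\lambda),\qquad T=H^{-1},\qquad Q=\lambda\,(T-\ell).
\end{equation}
I say that $(\lambda,F)$ \emph{generates} $Q$.

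\begin{definition}
A \emph{curve} is an integrable, real-analytic function $Q:(0,1)\to\R$ with $Q'>0$ and $\int_0^1Q=0$. Its \emph{response function} is $G(v)=\int_0^1\mathbf 1\{Q(u)\le v\}\dd u$.
\end{definition}

Thus $G=Q^{-1}$ on the range of $Q$, and $G$ is zero or one elsewhere.

\begin{lemma}\label{lem:br}
Under Assumption~\ref{as:prior}, the function $Q$ in \eqref{eq:HTQ} is a curve. Problem \eqref{eq:problem} has an almost surely unique solution, with entry probability $p=G(v)$ and value $\int_{-\infty}^vG$. If $0<p<1$, the solution is $q(\eps)=\Lambda(T(p)+\eps/\lambda)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:br}.\end{proof}

A pair of conditional choice probabilities (CCPs) is therefore a Bayesian Nash equilibrium at $\mathbf z$ if and only if
\begin{equation}\label{eq:bne}
P_i(\mathbf z)=G_i\big(z_i+\pi_i+\delta_iP_j(\mathbf z)\big),\qquad i=1,2.
\end{equation}

\section{Identification}\label{sec:id}

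\subsection{Data Generating Process and Identification Conditions}

\begin{assumption}\label{as:data}
One equilibrium is played at each covariate value, and its CCPs are known. The vector $\mathbf Z$ has a positive density on a nonempty bounded open set $\mathcal O$ on which every action has positive probability.
\end{assumption}

The game may have several equilibria, the selection may be discontinuous, and $\mathcal O$ may be small. The \emph{identified set} consists of the structures $(\pi_i,\delta_i,\lambda_i,F_i)_i$ that satisfy Assumption~\ref{as:prior} and make the observed CCPs an equilibrium at almost every covariate value. Actions are independent given the covariates, so the CCPs exhaust the choice data.

\begin{proposition}\label{prop:payoff}
Under Assumptions~\ref{as:prior} and~\ref{as:data}, a structure is in the identified set if and only if it has the true $\pi_i$ and $\delta_i$ and generates the true curve $Q_i$, for $i=1,2$.
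\end{proposition}
\begin{proof}See Appendix~\ref{ap:payoff}.\end{proof}

The identified set is thus a product across players, and I can study one player at a time.

\subsection{Identification Result: Costs and Priors}

For a curve $Q$, let $\mathcal L(Q)$ be the set of costs $\lambda>0$ such that $(\lambda,F)$ generates $Q$ for some prior $F$ allowed by Assumption~\ref{as:prior}. A real function on an open interval $J$ is a \emph{Pick function on $J$} if it extends holomorphically to $J\cup(\C\setminus\R)$ with nonnegative imaginary part on the upper half-plane $\C^+$.

\begin{theorem}\label{thm:set}
Let $Q$ be a curve, and put $s_\lambda(p)=\frac{p}{1-p}e^{Q(p)/\lambda}$.
\begin{enumerate}
\item A cost $\lambda$ is in $\mathcal L(Q)$ if and only if, for all $n$ and all distinct $p_1,\dots,p_n\in(0,1)$, the matrix
\[
\left[\frac{p_k-p_l}{s_\lambda(p_k)-s_\lambda(p_l)}\right]_{k,l\le n},
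\]
with diagonal entries $1/s_\lambda'(p_k)$, is positive semidefinite. The matching prior $F_\lambda$ is then unique.
\item If $\mathcal L(Q)$ is nonempty, it equals $(0,\infty)$ or $(0,\bar\lambda]$ for some finite $\bar\lambda$.
\item $\mathcal L(Q)=(0,\infty)$ if and only if $Q$ is a Pick function on $(0,1)$.
\item Suppose that $(\lambda^0,F^0)$ generates $Q$. If, on some open interval, $F^0$ has a density that is positive and Lipschitz but not real-analytic, then $\mathcal L(Q)=(0,\lambda^0]$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:set}.\end{proof}

Part (a) lists all restrictions that a given cost places on a curve. By part (b), entry data never bound the cost away from zero. Part (d) shows that the upper bound can equal the true cost, as it does for Laplace and triangular priors.

\begin{example}\label{ex:logit}
For $\sigma>0$, the linear curve $Q(p)=\sigma(p-\frac12)$ and the logit curve $Q=\sigma\ell$ are Pick functions. Both are consistent with every cost. The logit case is familiar from the closed-form model of \citet{bj}. \hfill$\square$
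\end{example}

\subsection{Identification Result: Information and Spending}

With $\kappa$ as in \eqref{eq:main}, define
\[
\overline C(p)=\int_0^1\kappa(u,p)\,|Q(u)-Q(p)|\dd u .
\]

\begin{theorem}\label{thm:info}
Let Assumptions~\ref{as:prior} and~\ref{as:data} hold. Consider a player with curve $Q$ in a market where her CCP is $p\in(0,1)$.
\begin{enumerate}
\item For $\lambda\in\mathcal L(Q)$, the information acquired under $(\lambda,F_\lambda)$ is $I(p;\lambda)$ in \eqref{eq:main}.
\item As $\lambda$ runs from $0$ to $\infty$, $I(p;\lambda)$ falls continuously and strictly from $h(p)$ to $0$. Spending $C(p;\lambda)=\lambda I(p;\lambda)$ rises continuously and strictly from $0$ to $\overline C(p)<\infty$.
\item If $\mathcal L(Q)=(0,\bar\lambda]$, the sharp identified sets for information and spending are $[I(p;\bar\lambda),h(p))$ and $(0,C(p;\bar\lambda)]$. If $\mathcal L(Q)=(0,\infty)$, they are $(0,h(p))$ and $(0,\overline C(p))$.
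\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:info}.\end{proof}

Part (b) differs from the usual comparative static. With a fixed bounded prior, spending vanishes both as $\lambda\to0$ and as $\lambda\to\infty$, so it is not monotone. Here the prior moves with the cost so that behavior stays the same, and spending becomes monotone.

\begin{example}[Example~\ref{ex:logit} continued]\label{ex:linear}
For the linear curve, $\overline C(p)=\sigma p(1-p)/2$. The player spends less than $\sigma/8$ on information in every market, although her unit cost can be arbitrarily large. \hfill$\square$
\end{example}

\subsection{Identification Result: One Moment of Realized Payoffs}

The monotonicity of spending extends to every finite game. In this subsection there are finitely many players, and player $i$ has actions $0,1,\dots,K_i$. Action $0$ pays zero. Action $k\ge1$ pays
\[
Z_{ik}+\pi_{ik}(\mathbf Y_{-i})+\eps_{ik},
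\]
where $\pi_{ik}$ is an unknown function of the rivals' actions. The prior $F_i$ is now a law on $\R^{K_i}$, with any dependence among its coordinates. Assumptions~\ref{as:prior} and~\ref{as:data} read as before, with $\mathcal O\subset\R^{\sum_iK_i}$. A single decision maker is a special case.

Write a distribution over player $i$'s actions as $\mathbf u=(u_1,\dots,u_{K_i})$, with $u_0=1-\sum_{k\ge1}u_k$. Let $\Delta_i$ be the set of such distributions with full support. For $\mathbf u\in\Delta_i$, let $N_i(\mathbf u)$ be the largest value of $\E[\mathbf q\cdot\boldsymbol\eps_i]-\lambda_iI$ among rules $\mathbf q$ with mean $\mathbf u$. With two actions, $N_i'=-Q_i$. Put
\[
B_i(\mathbf u,\mathbf p)=N_i(\mathbf p)+\nabla N_i(\mathbf p)\cdot(\mathbf u-\mathbf p)-N_i(\mathbf u).
\]
Let $\mathbf p^{k,r}$ be obtained from $\mathbf p$ by multiplying the probability of action $k$ by $e^r$ and renormalizing. Finally, let $R_i=\E[U_i\mid\mathbf Z\in\mathcal O]$ be the mean realized payoff, gross of information costs.

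\begin{theorem}\label{thm:point}
Let Assumptions~\ref{as:prior} and~\ref{as:data} hold in the finite game.
\begin{enumerate}
\item The CCPs identify all payoff functions $\pi_{ik}$ and all functions $N_i$.
\item In a market where player $i$ has CCPs $\mathbf p\in\Delta_i$, her spending is
\begin{equation}\label{eq:multi}
\sum_{k=0}^{K_i}\int_0^\infty\min_{\mathbf u\in\Delta_i}\Big\{\lambda_i\KL(\mathbf u\,\|\,\mathbf p^{k,r})+B_i(\mathbf u,\mathbf p)\Big\}\frac{e^r}{(e^r-1)^2}\dd r .
\end{equation}
Across structures in the identified set, it is strictly increasing in $\lambda_i$.
\item The CCPs and the number $R_i$ point identify $\lambda_i$ and $F_i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:point}.\end{proof}

Choices reveal a player's surplus net of information costs, and $R_i$ measures it gross of these costs. The difference is her mean spending, which only one cost in the identified set can match. Payoffs must be measured in the units of $\mathbf Z$, as when the regressor is a subsidy or the negative of a fee. They need not be observed market by market.

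\subsection{Unobserved Heterogeneity}

Return to two actions. Suppose that each player privately learns a type $(\lambda,F)$ before acquiring information. Here $F$ may have any finite mean and may be a point mass, so some players may know their payoffs for free. Types and shocks are independent across players and independent of the covariates. Let $\overline G(v)$ be the entry probability at index $v=z_i+\pi_i+\delta_iP_j$, averaged over types.

\begin{theorem}\label{thm:het}
For every distribution of types with $\E|\eps|<\infty$, mean spending at index $v$ satisfies
\[
\E[\lambda I]\le\left(\int_{-\infty}^v\overline G\right)^{1/2}\left(\int_v^\infty(1-\overline G)\right)^{1/2}.
\]
The right-hand side cannot be multiplied by any constant smaller than one.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:het}.\end{proof}

Since $\overline G$ need not be analytic, computing this bound requires enough variation in the index to trace it out.

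\section{Application to the Airline Specification}\label{sec:app}

The airline game of \citet{jeong} has payoffs of the form \eqref{eq:payoff} after rescaling, with market presence as the excluded regressor. Priors are normal. The reported mean information is $0.0363$ for low-cost carriers and $0.0543$ for other airlines. I ask what the population distribution of entry would say about these quantities if that specification were correct.

\begin{theorem}\label{thm:normal}
Let $Q$ be generated by a cost $\lambda^0>0$ and a prior $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then $\mathcal L(Q)=(0,\infty)$. For every $\lambda>0$, the prior $F_\lambda$ has a bounded, symmetric and unimodal density.
\end{theorem}

\begin{corollary}\label{cor:air}
\begin{enumerate}
\item Suppose that both priors are normal and that each player's CCP is interior with positive probability. Every point of
\[
\big(0,\E h(P_1)\big)\times\big(0,\E h(P_2)\big)
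\]
is the pair of mean information levels in some game with the same payoffs, the same equilibrium CCPs, and priors with bounded, symmetric and unimodal densities.
\item The probit curve $\sigma\Phi^{-1}$, where $\Phi$ is the standard normal distribution function, is also consistent with every cost $\lambda>0$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:normal} for both results.\end{proof}

The limits $0$ and $\E h(P_i)$ hold for any binary decision, so the model adds nothing to them. The ranking of the two groups of airlines rests on the restrictions placed on their priors and costs. It can be reversed without changing a single choice probability if the priors may be non-normal and may differ across groups. Part (b) bears on Jeong's comparison with the probit game of private information. A difference in fit favors one curve over the other, but each curve is compatible with every cost. Spending remains bounded by $\overline C$, and Theorem~\ref{thm:point} says what further data would settle the ranking.

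\section{Conclusion}\label{sec:conc}

In binary games with independent shocks, Shannon costs and additive excluded regressors, choice data leave one scalar per player undetermined. Information and spending are explicit monotone functions of that scalar. Under normal priors it is unrestricted, while one mean of realized payoffs determines it in any finite game of this kind. These are population results. When the regressors have small support they rely on analytic continuation, and I have not studied estimation. The interval description of the identified set is proved only for two actions.

\begin{thebibliography}{99}\small
\bibitem[Arizmendi and Johnston(2023)]{aj} Arizmendi, O. and S. G. G. Johnston (2023). Free probability via entropic optimal transport. arXiv:2309.12196.
\bibitem[Belinschi and Bercovici(2005)]{bb} Belinschi, S. T. and H. Bercovici (2005). Partially defined semigroups relative to multiplicative free convolution. \emph{International Mathematics Research Notices} 2005(2).
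\bibitem[Belinschi et~al.(2011)]{bbls} Belinschi, S. T., M. Bo\.zejko, F. Lehner, and R. Speicher (2011). The normal distribution is $\boxplus$-infinitely divisible. \emph{Advances in Mathematics} 226.
\bibitem[Bercovici and Voiculescu(1993)]{bv} Bercovici, H. and D. Voiculescu (1993). Free convolution of measures with unbounded support. \emph{Indiana University Mathematics Journal} 42.
\bibitem[Brown and Jeon(2024)]{bj} Brown, Z. Y. and J. Jeon (2024). Endogenous information and simplifying insurance choice. \emph{Econometrica} 92.
\bibitem[Caplin et~al.(2020)]{ccln} Caplin, A., D. Csaba, J. Leahy, and O. Nov (2020). Rational inattention, competitive supply, and psychometrics. \emph{Quarterly Journal of Economics} 135.
\bibitem[Donoghue(1974)]{don} Donoghue, W. F. (1974). \emph{Monotone Matrix Functions and Analytic Continuation}. Springer.
\bibitem[Eisenhauer et~al.(2015)]{ehv} Eisenhauer, P., J. J. Heckman, and E. Vytlacil (2015). The generalized Roy model and the cost-benefit analysis of social programs. \emph{Journal of Political Economy} 123.
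\bibitem[Jeong(2025)]{jeong} Jeong, Y. (2025). An empirical framework for discrete games with costly information acquisition. arXiv:2510.19140.
\bibitem[Joo(2023)]{joo} Joo, J. (2023). Rational inattention as an empirical framework for discrete choice and consumer-welfare evaluation. \emph{Journal of Marketing Research} 60.
\bibitem[Kristensen and Zhu(2026)]{kz} Kristensen, D. and R. Zhu (2026). Identification of rational inattention--additive random utility models. arXiv:2611.14752.
\bibitem[Lewbel and Tang(2015)]{lt} Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. \emph{Journal of Econometrics} 189.
\bibitem[Liao(2024)]{liao} Liao, M. (2024). Identification of a rational inattention discrete choice model. \emph{Journal of Econometrics} 240.
\bibitem[Magnolfi and Roncoroni(2023)]{mr} Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. \emph{Review of Economic Studies} 90.
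\bibitem[Mat\v{e}jka and McKay(2015)]{mm} Mat\v{e}jka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. \emph{American Economic Review} 105.
\bibitem[Muskhelishvili(1953)]{mus} Muskhelishvili, N. I. (1953). \emph{Singular Integral Equations}. Noordhoff.
\bibitem[Schilling et~al.(2012)]{ssv} Schilling, R. L., R. Song, and Z. Vondra\v{c}ek (2012). \emph{Bernstein Functions} (2nd ed.). De Gruyter.
\bibitem[Stefanski(1991)]{ste} Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. \emph{Statistics \& Probability Letters} 11.
\bibitem[Voiculescu(1987)]{voi} Voiculescu, D. (1987). Multiplication of certain non-commuting random variables. \emph{Journal of Operator Theory} 18.
\bibitem[Wang(2026)]{wang} Wang, H. (2026). Estimating a rational inattention discrete choice model: A semiparametric approach. arXiv:2611.18479.
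\bibitem[Yang(2015)]{yang} Yang, M. (2015). Coordination with flexible information acquisition. \emph{Journal of Economic Theory} 158.
\end{thebibliography}

\appendix
\section{Proofs}

Let $\Sp=\{t\in\C:|\Im t|<\pi\}$, $\Sp^+=\Sp\cap\C^+$ and $\mathcal D=(0,1)\cup(\C\setminus\R)$. The map $\Lambda$ sends $\Sp$ conformally onto $\mathcal D$, has inverse $\ell$, and is bounded on closed horizontal substrips. For $0<y<\pi$,
\begin{equation}\label{eq:gamma}
\gamma_y(x):=\Im\Lambda(x+\mathrm iy)=\frac{\sin y}{2(\cosh x+\cos y)}.
\end{equation}
This function is positive, even, strictly decreasing in $|x|$, and has integral $y$. Hence $H$ in \eqref{eq:HTQ} is holomorphic on $\Sp$, maps $\Sp$ into $\mathcal D$, and maps $\Sp^+$ into $\C^+$. Throughout, $L$ is an independent standard logistic variable.

\subsection{Proof of Lemma~\ref{lem:br}}\label{ap:br}

For $0<p<1$ put $q_p=\Lambda(T(p)+\eps/\lambda)$, which has mean $p$ and is not constant. Then $0<H'(T(p))=\E[q_p(1-q_p)]<p(1-p)$. So $T$ is analytic and $T'>\ell'$. The functions $T$ and $\ell$ are the quantile functions of $L-\eps/\lambda$ and $L$, both of which have mean zero. Thus $Q$ is a curve.

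For each $\eps$, $q_p$ is the unique maximizer of $q\,(\eps+\lambda T(p))+\lambda h(q)$, and the maximum is $\lambda\ln(1+e^{T(p)+\eps/\lambda})$. Hence $q_p$ is the unique best rule with mean $p$. Its value is
\begin{equation}\label{eq:V}
V(p)=pv-\lambda pT(p)+\lambda\E\ln\big(1+e^{T(p)+\eps/\lambda}\big)-\lambda h(p),
\end{equation}
and $V'(p)=v-Q(p)$. By dominated convergence and $0\le I\le h(p)$, we have $V(0+)=0$ and $V(1-)=v$. These are the values of the only rules with means $0$ and $1$. So $V(p)=\int_0^p(v-Q)$ on $[0,1]$. The unique maximizer is $G(v)$, and the maximum is $\int_0^1(v-Q)_+=\int_{-\infty}^vG$. \qed

\subsection{Proof of Proposition~\ref{prop:payoff}}\label{ap:payoff}

Sufficiency follows from \eqref{eq:bne}. For necessity, define the analytic map $\boldsymbol\zeta:(0,1)^2\to\R^2$ by $\zeta_i(\mathbf p)=Q_i(p_i)-\pi_i-\delta_ip_j$. By \eqref{eq:bne}, $\boldsymbol\zeta(\mathbf P(\mathbf z))=\mathbf z$ on $\mathcal O$. Let $\tilde{\boldsymbol\zeta}$ be the corresponding map for another structure in the identified set. The image under $\boldsymbol\zeta$ of the set $\{\boldsymbol\zeta=\tilde{\boldsymbol\zeta}\}$ contains almost all of $\mathcal O$. A smooth map between spaces of equal dimension sends null sets to null sets, so $\{\boldsymbol\zeta=\tilde{\boldsymbol\zeta}\}$ has positive measure. By analyticity the two maps coincide. Differentiating in $p_j$ gives $\delta_i=\tilde\delta_i$. Integrating in $p_i$ then gives $\pi_i=\tilde\pi_i$, and so $Q_i=\tilde Q_i$. \qed

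\subsection{Proof of Theorem~\ref{thm:set}}\label{ap:set}

I use three classical facts. The first two are in \citet{don}, and the third follows from \citet[Theorem 6.2]{ssv}.
\begin{itemize}
\item[(P1)] The Pick functions on $J$ are the functions $b_0+b_1z+\int\big(\frac1{s-z}-\frac s{1+s^2}\big)\rho(\mathrm ds)$, where $b_0\in\R$, $b_1\ge0$, and $\rho$ is a measure on $\R\setminus J$ that integrates $(1+s^2)^{-1}$.
\item[(P2)] (Loewner.) A $C^1$ function is a Pick function on $J$ if and only if all its matrices of divided differences are positive semidefinite. A finite pointwise limit on $J$ of Pick functions is a Pick function.
\item[(P3)] A Pick function on $(0,\infty)$ with limit $0$ at $0$ and limit $1$ at $\infty$ equals $\int\frac z{z+s}\mu(\mathrm ds)$ for a unique probability measure $\mu$ on $(0,\infty)$.
\end{itemize}

\textbf{Part (a).} The map $T_\lambda=\ell+Q/\lambda$ is an increasing bijection from $(0,1)$ to $\R$. Let $H_\lambda$ be its inverse. I claim that $\lambda\in\mathcal L(Q)$ if and only if
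\begin{equation}\label{eq:crit}
H_\lambda\text{ extends holomorphically to $\Sp$, with $\Im H_\lambda\ge0$ on $\Sp^+$.}
\end{equation}
Necessity was noted after \eqref{eq:gamma}. Conversely, \eqref{eq:crit} says that $z\mapsto H_\lambda(\ln z)$ is a Pick function on $(0,\infty)$. By (P3), $H_\lambda(t)=\E\Lambda(t+\xi)$ for a real random variable $\xi$ with a unique law. Then $T_\lambda$ is the quantile function of $L-\xi$. It is integrable with integral zero, so $\xi$ has mean zero. Also $\xi$ is not constant, because $Q$ is not. Take $F_\lambda$ to be the law of $\lambda\xi$. This proves the claim and uniqueness. Since $H_\lambda(\ln z)$ is the inverse of $s_\lambda$, (P2) gives the matrix condition.

\textbf{Part (b).} By (a), $\mathcal L(Q)$ is closed in $(0,\infty)$. It remains to show that $\lambda\in\mathcal L(Q)$ implies $c\lambda\in\mathcal L(Q)$ for $0<c<1$. For $t\in\Sp$ define a self-map of $\Sp$ by
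\[
\Gamma_t(w)=ct+(1-c)\,\ell(H_\lambda(w)).
\]
Give $\Sp$ its complete hyperbolic metric $|\mathrm dw|/\cos(\Im w/2)$. By the Schwarz--Pick lemma, $\ell\circ H_\lambda$ does not increase distances. If $w'=ct+(1-c)w$, concavity of the cosine gives
\[
\frac{(1-c)\cos(\Im w/2)}{\cos(\Im w'/2)}\le1-c\cos(\Im t/2).
\]
So $\Gamma_t$ is a strict contraction, locally uniformly in $t$. Its iterates from $w=t$ converge locally uniformly in $t$ to a fixed point $\omega(t)\in\Sp$. The function $\omega$ is holomorphic. Like the iterates, it is real on $\R$ and has $\Im\omega\ge0$ on $\Sp^+$. The fixed-point equation reads
\begin{equation}\label{eq:sub}
\Psi(\omega(t))=t,\qquad\Psi(w):=\big[w-(1-c)\ell(H_\lambda(w))\big]/c .
\end{equation}
On $\R$ we have $\Psi=T_{c\lambda}\circ H_\lambda$. Hence $H_{c\lambda}=H_\lambda\circ\omega$, which satisfies \eqref{eq:crit}.

\textbf{Part (c).} Suppose that $\mathcal L(Q)=(0,\infty)$. The self-map $\ell\circ H_\lambda$ of $\Sp$ preserves $\R$, so it does not increase hyperbolic distance to $\R$. Thus $\Im\ell(H_\lambda(t))\le\Im t$ on $\Sp^+$, and
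\[
Q\circ H_\lambda\circ\ell=\lambda\,(\ell-\ell\circ H_\lambda\circ\ell)
\]
is a Pick function on $(0,1)$. As $\lambda\to\infty$, $H_\lambda\to\Lambda$ on $\R$, so these functions tend to $Q$. Now apply (P2).

Conversely, let $Q$ be a Pick function and fix $\lambda>0$. Then $f(z)=\ln z+Q(z/(1+z))/\lambda$ is a Pick function on $(0,\infty)$. Put $\psi(w)=f(e^w)=T_\lambda(\Lambda(w))$ on $\Sp$. For $w=x+\mathrm iy$, the number $\Im\psi(w)$ has the sign of $y$ and modulus at least $|y|$. Use (P1) for $f$, with $|s-e^w|\le|s-e^x|$ for $s\le0$, to get
\[
|\psi(w)-\psi(x)|\le e^x|e^{\mathrm iy}-1|\Big(b_1+\int\frac{\rho(\mathrm ds)}{|s-e^w|^2}\Big)=\frac{|\Im\psi(w)|}{\cos(y/2)}.
\]
If $\psi(w)$ stays in a compact subset of $\Sp$, then $|y|$ stays away from $\pi$, and so $\psi(x)$ stays bounded. Since $\psi$ is an increasing bijection of $\R$, $x$ stays bounded too. Therefore $\psi:\psi^{-1}(\Sp)\to\Sp$ is proper, and it takes every value equally often, counting multiplicity. It takes each real value exactly once. So it is biholomorphic, and $H_\lambda=\Lambda\circ\psi^{-1}$ satisfies \eqref{eq:crit}.

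\textbf{Part (d).} Suppose that $\lambda\in\mathcal L(Q)$ and $c=\lambda^0/\lambda<1$. By the proof of (b),
\[
H_{\lambda^0}=H_\lambda\circ\omega,\qquad\omega(t)=ct+(1-c)\ell(H_{\lambda^0}(t)).
\]
Let $g$ be the density of $-\eps/\lambda^0$ on an open interval $J$ where it is positive and Lipschitz but not analytic. The Plemelj--Privalov theorem \citep{mus} says that, for a compactly supported Lipschitz function $g_0$, the integral $\int g_0(s)(z-s)^{-1}\dd s$ extends to the closed lower half-plane. The extension is locally H\"older of every order below one and has imaginary part $\pi g_0$ on $\R$.

The function $\Lambda$ has a simple pole with residue one at $\mathrm i\pi$ and is otherwise real on $\R+\mathrm i\pi$. Applying the theorem to $g$ times a smooth cutoff, we see that $H_{\lambda^0}$ extends to $J+\mathrm i\pi$, is locally H\"older of order $3/4$, and has imaginary part $\pi g>0$ there. So $\omega$ has a H\"older extension of the same order, with $\omega(t_0)\in\Sp$ for each $t_0\in J+\mathrm i\pi$. If $\Psi'(\omega(t_0))=0$, then \eqref{eq:sub} gives $|t-t_0|=O(|t-t_0|^{3/2})$ as $t\to t_0$, which is impossible. Thus $\omega$ agrees near $t_0$ with a holomorphic local inverse of $\Psi$. Then $H_\lambda\circ\omega$ continues across $J+\mathrm i\pi$, so $g$ is analytic on $J$. This is a contradiction. \qed

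\subsection{Proof of Theorem~\ref{thm:info}}\label{ap:info}

For $0<s<1$,
\begin{equation}\label{eq:ent}
\int_0^\infty\frac{\Lambda(\ell(s)+r)-s}{e^r-1}\dd r=\int_0^\infty\frac{s(1-s)}{1-s+se^r}\dd r=-s\ln s .
\end{equation}
Let $t=T_\lambda(p)$ and $q=\Lambda(t+\eps/\lambda)$ with $\eps\sim F_\lambda$. Apply \eqref{eq:ent} to $s=q$ and $s=1-q$, add, and take expectations. By Tonelli's theorem,
\[
\E h(q)=\int_0^\infty\frac{H_\lambda(t+r)-H_\lambda(t-r)}{e^r-1}\dd r .
\]
The numerator is the length of $\{u:|T_\lambda(u)-t|<r\}$, and $\int_d^\infty(e^r-1)^{-1}\dd r=-\ln(1-e^{-d})$. Hence
\[
\E h(q)=-\int_0^1\ln\big(1-e^{-|T_\lambda(u)-T_\lambda(p)|}\big)\dd u .
\]
The same calculation with $\eps=0$ expresses $h(p)$ as this integral with $\ell$ in place of $T_\lambda$. Put $d=|\ell(u)-\ell(p)|$ and $D=|Q(u)-Q(p)|$. Both $\ell$ and $Q$ increase, so $|T_\lambda(u)-T_\lambda(p)|=d+D/\lambda$. Moreover,
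\[
\frac{1-e^{-d-D/\lambda}}{1-e^{-d}}=1+\frac{1-e^{-D/\lambda}}{e^d-1},\qquad\frac1{e^d-1}=\kappa(u,p).
\]
Subtracting the two integrals proves (a).

For $u\ne p$, the function $\theta\mapsto\ln[1+\kappa(1-e^{-\theta D})]$ is strictly increasing and strictly concave on $[0,\infty)$. It vanishes at zero with slope $\kappa D$. It tends to $\ln(1+\kappa)$, whose integral over $u$ is $h(p)$. Set $\theta=1/\lambda$. Monotonicity, continuity and the limits in (b) follow from these properties, using dominated and monotone convergence. The integral $\overline C(p)$ is finite because $\kappa D$ is bounded near $u=p$, $\kappa$ is bounded elsewhere, and $Q$ is integrable. Part (c) follows from (a), (b), Proposition~\ref{prop:payoff} and Theorem~\ref{thm:set}. \qed

\subsection{Proof of Theorem~\ref{thm:point}}\label{ap:point}

\textbf{Step 1: duality.} Fix a player and drop her index. For $\mathbf t\in\R^K$ let
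\[
A(\mathbf t)=\E\ln\Big(1+\sum_{k\ge1}e^{t_k+\eps_k/\lambda}\Big).
\]
Its gradient is the mean of the multinomial logit rule $\mathbf q$ with indices $\mathbf t+\boldsymbol\eps/\lambda$. This rule is holomorphic and uniformly bounded when all $|\Im t_k|<\pi/4$, so $A$ is analytic. The Hessian $\E[\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^\top]$ is positive definite. Since $A(\mathbf t)\ge\max(0,t_1,\dots,t_K)$, the function $A(\mathbf t)-\mathbf u\cdot\mathbf t$ is coercive for $\mathbf u\in\Delta$. So $\nabla A:\R^K\to\Delta$ has an analytic inverse $\mathbf t(\mathbf u)$.

As in Lemma~\ref{lem:br}, pointwise maximization shows that the logit rule at $\mathbf t(\mathbf u)$ is the unique best rule with mean $\mathbf u$. Therefore
\begin{equation}\label{eq:dual}
\frac{N(\mathbf u)}\lambda=A(\mathbf t(\mathbf u))-\mathbf u\cdot\mathbf t(\mathbf u)-h(\mathbf u),\qquad
A(\mathbf t)=\max_{\mathbf u\in\Delta}\Big\{\mathbf u\cdot\mathbf t+h(\mathbf u)+\frac{N(\mathbf u)}\lambda\Big\}.
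\end{equation}
So $N$ is analytic. It is concave because mutual information is convex in the rule. It tends to zero at each vertex of the simplex, because the rule then converges in probability to a constant action, $\E\boldsymbol\eps=\mathbf 0$, and $0\le I\le h(\mathbf u)$.

Let $\mathbf v$ be the vector of expected payoffs. Optimal CCPs $\mathbf p\in\Delta$ maximize $\mathbf u\cdot\mathbf v+N(\mathbf u)$, so
\begin{equation}\label{eq:foc}
\mathbf v=-\nabla N(\mathbf p),\qquad t_k(\mathbf p)=\ln(p_k/p_0)+v_k/\lambda .
\end{equation}
The optimal rule is not constant, since $F$ is not a point mass. Spending is therefore positive, and it is at most $\lambda h(\mathbf p)$.

\textbf{Step 2: part (a).} Let $\bar\pi_{ik}(\mathbf p_{-i})$ be the mean of $\pi_{ik}$ when the rivals act independently with CCPs $\mathbf p_{-i}$. By \eqref{eq:foc}, on $\mathcal O$,
\[
z_{ik}=-\partial_kN_i(\mathbf P_i)-\bar\pi_{ik}(\mathbf P_{-i}).
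\]
The right-hand sides define an analytic map from $\prod_i\Delta_i$ to a space of the same dimension. By the argument in Appendix~\ref{ap:payoff}, all structures in the identified set share this map. Its two terms depend on separate variables, so $N_i-\tilde N_i$ is affine for any two such structures. This difference vanishes at the vertices, so it is zero. Then $\bar\pi_{ik}$ is identified, and its limits at pure action profiles give $\pi_{ik}$.

\textbf{Step 3: part (b).} Let $\nu(\mathrm dr)=e^r(e^r-1)^{-2}\dd r$ and $f_r(s)=\ln(1+s(e^r-1))$. Integration by parts in \eqref{eq:ent} gives $-s\ln s=\int_0^\infty[f_r(s)-rs]\,\nu(\mathrm dr)$, with a nonnegative integrand. Since $\E q_k=p_k$,
\begin{equation}\label{eq:Isum}
I=\sum_{k=0}^K\int_0^\infty\big[f_r(p_k)-\E f_r(q_k)\big]\,\nu(\mathrm dr).
\end{equation}
Let $\mathbf t=\mathbf t(\mathbf p)$. For $k\ge1$, $\E f_r(q_k)=A(\mathbf t+r\mathbf e_k)-A(\mathbf t)$, where $\mathbf e_k$ is the $k$th unit vector. For $k=0$, it equals $r+A(\mathbf t-r\mathbf 1)-A(\mathbf t)$. By \eqref{eq:dual} and \eqref{eq:foc},
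\[
\mathbf u\cdot\mathbf t+h(\mathbf u)+N(\mathbf u)/\lambda=A(\mathbf t)-\KL(\mathbf u\,\|\,\mathbf p)-B(\mathbf u,\mathbf p)/\lambda .
\]
So for every $k$, the second identity in \eqref{eq:dual} gives
\[
\E f_r(q_k)=\max_{\mathbf u\in\Delta}\big\{ru_k-\KL(\mathbf u\,\|\,\mathbf p)-B(\mathbf u,\mathbf p)/\lambda\big\}.
\]
Insert this in \eqref{eq:Isum} and use $\KL(\mathbf u\,\|\,\mathbf p^{k,r})=\KL(\mathbf u\,\|\,\mathbf p)-ru_k+f_r(p_k)$. The result is \eqref{eq:multi}.

Now take two structures in the identified set with costs $\lambda<\lambda'$. By (a) they share $B(\cdot,\mathbf p)$, which is convex with minimum zero. Fix $(k,r)$, let $m$ and $m'$ be the two minima in \eqref{eq:multi}, and let $\mathbf u'$ attain $m'$. Then
\[
m\le m'-(\lambda'-\lambda)\KL(\mathbf u'\,\|\,\mathbf p^{k,r})\le m'.
\]
If $m=m'$, then $\mathbf u'=\mathbf p^{k,r}$. The first-order condition then gives $\nabla_{\mathbf u}B(\mathbf u',\mathbf p)=\mathbf 0$, so $B(\mathbf u',\mathbf p)=0$ and $m'=0$. Thus $m<m'$ whenever $m'>0$. Spending under $\lambda'$ is positive and finite, so it strictly exceeds spending under $\lambda$.

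\textbf{Step 4: part (c).} The rivals' actions are independent of the player's shock and action given $\mathbf Z$. Hence
\[
R=\E\big[\mathbf P\cdot\mathbf v+N(\mathbf P)\mid\mathbf Z\in\mathcal O\big]+\E[\lambda I\mid\mathbf Z\in\mathcal O].
\]
Both terms are finite. The first is identified by (a), and the second is strictly increasing in $\lambda$ by (b). So $R$ identifies $\lambda$, and \eqref{eq:dual} then identifies $A$. Let $\xi_0,\dots,\xi_K$ be standard Gumbel variables, independent of each other and of $\boldsymbol\eps$. Then
\[
1-\sum_{k\ge1}\partial_kA(\mathbf t)=\Pr\big(\eps_k/\lambda+\xi_k-\xi_0\le-t_k\text{ for all }k\ge1\big).
\]
The characteristic function of $(\xi_k-\xi_0)_{k\ge1}$ is a product of values of the gamma function and never vanishes. Dividing by it identifies $F$. \qed

\subsection{Proof of Theorem~\ref{thm:het}}\label{ap:het}

Fix a type with response function $G$. Put $W_-=\int_{-\infty}^vG$ and $W_+=\int_v^\infty(1-G)$. I first show that $\lambda I\le\sqrt{W_-W_+}$. If $F$ is a point mass or $p=G(v)\in\{0,1\}$, then $I=0$. Otherwise, absorb the mean of $F$ into $v$. Lemma~\ref{lem:br} gives $W_-=V(p)$, $W_+=W_--v$ and $v=\lambda\E[\ell(q)-\ell(p)]$. With \eqref{eq:V}, these yield
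\[
W_-=\lambda\E\ln\frac{1-p}{1-q},\qquad W_+=\lambda\E\ln\frac pq .
\]
Let $M(s)=\E[\,|q-s|\,\mathbf 1\{s\text{ lies between $p$ and }q\}]$. Since $\E q=p$, Taylor's formula gives $\E f(q)-f(p)=\int_0^1f''M$ for smooth convex $f$ on $(0,1)$. Therefore
\[
I=\int_0^1\frac{M(s)}{s(1-s)}\dd s,\qquad\frac{W_-}\lambda=\int_0^1\frac{M(s)}{(1-s)^2}\dd s,\qquad\frac{W_+}\lambda=\int_0^1\frac{M(s)}{s^2}\dd s .
\]
The Cauchy--Schwarz inequality gives $\lambda I\le\sqrt{W_-W_+}$. Averaging over types and applying it again proves the bound.

For the linear curve, $\sqrt{W_-W_+}=\sigma p(1-p)/2=\overline C(p)$. By Example~\ref{ex:logit} and Theorem~\ref{thm:info}(b), a single type with large $\lambda$ comes arbitrarily close to this value. \qed

\subsection{Proofs of Theorem~\ref{thm:normal} and Corollary~\ref{cor:air}}\label{ap:normal}

Let $a=(\sigma/\lambda^0)^2$, let $\varphi_c(t)=(2\pi c)^{-1/2}e^{-t^2/(2c)}$, and write $\varphi=\varphi_a$. The function
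\[
H(t)=\int_\R\Lambda(s)\varphi(t-s)\dd s
\]
is entire and satisfies $H(-t)=1-H(t)$. Since $H(x+\mathrm iy)=\int\Lambda(x-s)\varphi(s+\mathrm iy)\dd s$, it is bounded on every horizontal strip of finite height. On such a strip it tends uniformly to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$. Put $\chi(x,y)=\Im H(x+\mathrm iy)$, which is even in $x$ and odd in $y$. Define
\[
b(y)=\begin{cases}\infty,&0<y\le\pi,\\ \pi a/(2(y-\pi)),&\pi<y\le2\pi,\\ \pi a/y,&y\ge2\pi,\end{cases}
\qquad\mathcal R=\{x+\mathrm iy:y>0,\ |x|<b(y)\},
\]
and let $\Omega$ be the open subset of $\mathcal R$ where $\chi>0$. Steps 1--3 establish three properties:
\begin{itemize}
\item[(i)] $\chi\le0$ on the boundary of $\mathcal R$;
\item[(ii)] $\Im H'=\partial_x\chi<0$ on $\Omega\cap\{x>0\}$, and $H'>0$ on the imaginary axis;
\item[(iii)] $|H|\to\infty$ as $y\to\infty$ within $\mathcal R$.
\end{itemize}

\textbf{Step 1: $0<y\le\pi$.} On the real axis $\chi=0$. For $0<y<\pi$, $\chi(\cdot,y)=\gamma_y*\varphi>0$, and for $x>0$,
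\[
\partial_x\chi=\int_0^\infty\gamma_y'(s)\,[\varphi(x-s)-\varphi(x+s)]\dd s<0 .
\]
Move the contour in the definition of $H$ to $\R+2\pi\mathrm i$. This crosses one pole of $\Lambda$ and gives $H(t)=H(t-2\pi\mathrm i)+2\pi\mathrm i\,\varphi(t-\mathrm i\pi)$. Taking imaginary parts,
\begin{equation}\label{eq:reflect}
\chi(x,\pi+\eta)=2\pi\varphi(x)e^{\eta^2/(2a)}\cos(x\eta/a)-\chi(x,\pi-\eta).
\end{equation}
In particular $\chi(x,\pi)=\pi\varphi(x)$, which is positive and has negative derivative for $x>0$.

\textbf{Step 2: $\pi<y\le2\pi$.} Put $\eta=y-\pi$ and $\gamma_0=0$. By \eqref{eq:reflect},
\[
\frac{\chi(x,y)}{\varphi(x)}=2\pi e^{\eta^2/(2a)}\cos(x\eta/a)-\int_\R\gamma_{\pi-\eta}(s)e^{-s^2/(2a)}\cosh(xs/a)\dd s .
\]
The right-hand side is nonpositive at $x=b(y)$ and has negative derivative for $0<x<b(y)$. At such $x$, if $\chi>0$, then $\partial_x\chi=\varphi\,\partial_x(\chi/\varphi)-(x/a)\chi<0$.

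\textbf{Step 3: $y\ge2\pi$.} The logistic law is a scale mixture of centered normal laws \citep{ste}. So $H'(t)=\E\varphi_{a+X}(t)$ for a positive random variable $X$, first for real $t$ and then for all $t$. The argument of $\varphi_c(x+\mathrm iy)$ is $-xy/c$. Hence $H'>0$ on the whole imaginary axis, and $\Im H'<0$ when $0<xy<\pi a$. This completes (ii).

Next let $0<x\le a/2$. Write $e^{-s^2/(2a)}$ as a normal characteristic function, and use $\int_\R e^{zs}(1+e^s)^{-1}\dd s=\pi/\sin\pi z$ for $0<\Re z<1$. This gives
\[
1-H(t)=\varphi(t)\int_\R\frac{e^{ts/a-s^2/(2a)}}{1+e^s}\dd s=\pi\varphi(t)\,m(t),\qquad
m(t)=\int_\R\frac{n(\theta-\bar\theta)}{\sin(\alpha+\mathrm i\theta)}\dd\theta,
\]
where $\alpha=\pi x/a$, $\bar\theta=\pi y/a$ and $n=\varphi_{\pi^2/a}$. Pairing $\theta$ with $-\theta$,
\begin{equation}\label{eq:imm}
-\Im m(t)=\int_0^\infty\frac{\cos\alpha\,\sinh\theta}{\sin^2\alpha+\sinh^2\theta}\,\big[n(\theta-\bar\theta)-n(\theta+\bar\theta)\big]\dd\theta\ge0 .
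\end{equation}
On $xy=\pi a$ the number $\varphi(t)$ is negative, so $\chi=\pi|\varphi(t)|\Im m(t)\le0$. This completes (i).

For large $y$ and $0<x<b(y)$, we have $\alpha\le\pi/4$ and $\bar\theta\ge1$. Restrict \eqref{eq:imm} to $[\bar\theta,\bar\theta+1]$, where the bracket is at least $n(1)-n(2)$. This gives $|m(t)|\ge c_1e^{-\bar\theta}$, and so
\[
|1-H(t)|\ge c_2\exp\big(y^2/(2a)-\pi y/a\big),
\]
with $c_1,c_2>0$ depending only on $a$. Continuity covers $x=0$ and symmetry covers $x<0$. This proves (iii).

\textbf{Step 4: $Q$ is a Pick function.} By (ii) and symmetry, $H'\ne0$ on $\Omega$. The preimage in $\Omega$ of a compact subset of $\C^+$ is bounded, by (iii) and the limits on horizontal strips. It is closed in $\C$ by (i). So $H:\Omega\to\C^+$ is a proper local homeomorphism, and hence a covering. As $\C^+$ is simply connected, $H$ maps the component of $\Omega$ that contains $\Sp^+$ conformally onto $\C^+$. Near any point of $(0,1)$, the analytic continuation of $T$ sends the upper half-plane into $\Sp^+$, so it agrees with the inverse of this conformal map. By reflection, $T$ extends holomorphically to $\mathcal D$.

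The harmonic function $\Im(T-\ell)$ on $\C^+$ exceeds $-\pi$ and tends to zero at points of $(0,1)$. Let $p\to p_*\in\R\setminus[0,1]$. By Step 1 and the limits on strips, the closure of $H(\Sp^+)$ meets $\R$ only in $[0,1]$. So eventually $T(p)\notin\Sp^+$, and then $\Im T(p)\ge\pi>\Im\ell(p)$. The lower limit of $\Im(T-\ell)$ is thus nonnegative at every boundary point except possibly $0$, $1$ and $\infty$. The minimum principle for harmonic functions that are bounded below allows finitely many exceptional points. Hence $\Im(T-\ell)\ge0$. So $Q$ is a Pick function, and $\mathcal L(Q)=(0,\infty)$ by Theorem~\ref{thm:set}(c).

\textbf{Step 5: the shape of $F_\lambda$.} Fix $\lambda>0$. The identity $T_\lambda(H_\lambda(t))=t$ extends to $\Sp$, so $H_\lambda$ is injective there. Since $H$ is bounded on horizontal strips, $\Im T(p)\to\infty$ as $|p|\to\infty$ in $\C^+$. The same then holds for $T_\lambda=\ell+(\lambda^0/\lambda)(T-\ell)$. Hence $H_\lambda$ is bounded on $\Sp^+$.

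Let $\mathcal K=\{p\in\C^+:\Re p>\frac12\}$. The map $T$ is injective on $\C^+$ and satisfies $T(1-\bar p)=-\overline{T(p)}$. So $\Re T(p)=0$ only if $\Re p=\frac12$, and by connectedness $\Re T>0$ on $\mathcal K$. The same reasoning shows that $H_\lambda$ maps $\Sp^+\cap\{x>0\}$ into $\mathcal K$. By (ii), $\Im T'>0$ on $\mathcal K$.

Since $T'(1-p)=T'(p)$, we can write $T'(p)=f(z)$ with $z=(2p-1)^2$ and $f$ holomorphic on $\C\setminus[1,\infty)$. This change of variable maps $\mathcal K$ onto $\C^+$, so $f$ is a Pick function on $(-\infty,1)$. Also $\ell'(p)=4/(1-z)$, and $T'>\ell'$ on $(0,1)$. The measure representing $f$ in (P1) therefore has
\[
\rho(\{1\})=\lim_{z\uparrow1}(1-z)f(z)\ge4 .
\]
So $f(z)-4/(1-z)$ is again a Pick function, that is, $\Im Q'\ge0$ on $\mathcal K$. It follows that $\Im T_\lambda'>0$ on $\mathcal K$, and so $\Im H_\lambda'<0$ on $\Sp^+\cap\{x>0\}$.

For $\pi/2<y<\pi$ and $\eps\sim F_\lambda$, consider the probability densities
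\[
x\mapsto y^{-1}\Im H_\lambda(x+\mathrm iy)=y^{-1}\E\gamma_y(x+\eps/\lambda).
\]
They are uniformly bounded, even, and decreasing in $|x|$. As $y\uparrow\pi$, the kernel $\gamma_y/y$ concentrates at zero, so they converge weakly to the law of $-\eps/\lambda$. By Helly's selection theorem and bounded convergence, that law has a bounded even density that is nonincreasing in $|x|$. This proves Theorem~\ref{thm:normal}. \qed

\medskip
\textbf{Proof of Corollary~\ref{cor:air}.} Give player $i$ any cost $\lambda_i>0$ and the matching prior from Theorem~\ref{thm:normal}. This leaves $G_i$ unchanged, and hence also the solutions of \eqref{eq:bne} at every covariate value. Information is zero in markets with $P_i\in\{0,1\}$. Parts (a) and (b) of Theorem~\ref{thm:info} do not use Assumption~\ref{as:data}. With bounded convergence, they show that mean information runs over $(0,\E h(P_i))$ as $\lambda_i$ varies. The two costs can be chosen separately, which proves (a).

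For (b), the curve generated by $(\lambda^0,\mathcal N(0,\sigma^2))$ is the quantile function of $\lambda^0L-\eps$ minus $\lambda^0\ell$. It is a Pick function by Step 4, and it tends pointwise to $\sigma\Phi^{-1}$ as $\lambda^0\downarrow0$. Apply (P2) and Theorem~\ref{thm:set}(c). \qed

\end{document}
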